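# Toeplitz Rectification for Large Arrays with Unknown Sensor Phases: Optimal Sample Size and a Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**—Toeplitz rectification lets MUSIC locate sources that are too weak to create outlying eigenvalues, but it presupposes a calibrated array. We determine how many snapshots are needed to learn the calibration from these same weak sources. We consider a uniform linear array of $M$ sensors with arbitrary unknown phases, receiving $K\le M$ uncorrelated Gaussian sources of comparable SNR $\gamma\le1$ in white Gaussian noise of known level. The scene satisfies a regularity condition, which holds with high probability for $K\ge\log^{13}M$ uniformly random directions. Up to logarithmic factors, $N_s=M/(K\gamma^2)$ snapshots are necessary and sufficient for calibration, and the optimal error with $N$ snapshots is $\sqrt{N_s/N}$. Again up to logarithmic factors, a polynomial-time procedure attains this error once $N$ exceeds $N_c=N_s\min(K,\sqrt M)$, and its rectified correlation matrix is consistent in spectral norm modulo a common shift of the directions. For uniformly random phases and directions and equal powers, we prove that polynomials of degree $p$ in the data cannot estimate the elementary calibration invariants when $N\ll N_c/p^5$. This is evidence of a statistical–computational gap of size $\min(K,\sqrt M)$.

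**Index Terms**—Subspace DoA estimation, Toeplitz rectification, self-calibration, statistical–computational gap

## I. INTRODUCTION

Suppose that a Uniform Linear Array (ULA) of $M$ sensors observes $K$ uncorrelated narrowband sources with Directions of Arrival (DoA) $\theta_1,\dots,\theta_K$, and that each receiver adds its own unknown phase. The snapshots are

$$\mathbf y_n=\mathbf D\sum_{k=1}^K\mathbf a(\theta_k)s_{k,n}+\mathbf v_n,\qquad n=1,\dots,N,\tag{1}$$

where $\mathbf D$ is diagonal and unitary, $\mathbf a(\theta)$ is the unit-norm steering vector and $\mathbf v_n$ is white noise. We write $\gamma$ for the order of magnitude of the Signal to Noise Ratio (SNR) of one source.

For fixed $K$ and comparable $M,N$, subspace methods built on the Sample Correlation Matrix (SCM) rely on the separation condition $\gamma>\sqrt{M/N}$ [2]. Vallet and Loubaton [1] showed that when $\mathbf D=\mathbf I$, the condition disappears if the SCM is first averaged along its diagonals. The rectified SCM is consistent in spectral norm, and the resulting R-MUSIC method is consistent at every fixed SNR. However, the entries of a diagonal add coherently only if the phases are known. One may therefore ask whether sources below the separation level can themselves supply the calibration, and at what cost.

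Calibration from the Toeplitz structure goes back to Paulraj and Kailath [3], and is used in radio astronomy under the name of redundant calibration [4]. Phase wrapping is a recognized obstacle in both settings. Weiss and Yeredor [5] obtained asymptotically optimal estimates for a fixed array and $N\to\infty$. The closest finite-sample work is that of Eldar, Liao and Tang [6], who also allow unknown amplitudes and leave the optimal sample complexity open. In the notation (2) below, their error bound becomes informative when $N$ is roughly $M^6N_s$. The guarantees of Li, Lee and Bresler [7] concern a known random sensing matrix, and do not cover (1).

In this paper, we show that for many weak sources of comparable power and a regular scene (Section II), the problem is governed by two sample sizes:

$$N_s=\frac{M}{K\gamma^2},\qquad N_c=N_s\min(K,\sqrt M).\tag{2}$$

Section III constructs a self-calibrated rectified SCM, and Section IV states the results. Up to logarithmic factors, calibration is possible if and only if $N\ge N_s$, and the optimal error is attained in polynomial time when $N\ge N_c$. For $K\gg\sqrt M$, this covers situations in which every source is far below the level $\sqrt{M/N}$. Under a uniform prior, low-degree polynomials fail below $N_c$. The proofs are given in the appendices.

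Several ingredients come from other problems. The off-diagonal correlations are entries of a rank-one tensor of order three, and cancelling one factor by multiplying pairs of entries is familiar from tensor PCA [8], [9]. We also use eigenvector synchronization [10] and the dyadic unwrapping idea of phase estimation [11]. The low-degree bound starts from the inequality of Schramm and Wein [12], with conditioning on latent variables as in [13]. Low-degree barriers are known for multi-frequency synchronization [14] and Toeplitz seriation [15]. Here the additive relations between sensor positions have to be controlled, which we do by counting flows on Eulerian graphs.

*Notations:* Sensors are indexed by $0,\dots,M-1$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\odot$ is the entrywise product. The map $\pi_{\mathcal T}$ replaces each diagonal of a matrix by its average. The function $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=1$, acts entrywise. A leading eigenvector is a unit eigenvector for the largest eigenvalue. We put $L=\log M$ and take $M$ larger than an absolute constant. The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le L^Cb$.

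## II. MODELS AND ASSUMPTIONS

Let $\mathbf a(\theta)=M^{-1/2}(e^{\mathrm im\theta})_{0\le m<M}$ and $\mathbf D=\operatorname{diag}(\mathbf d)$, with $|d_m|=1$. We collect (1) as $\mathbf Y=\mathbf{DAS}+\mathbf V$.

**Assumption 1** (Weak sources). *The entries of $\mathbf S$ and $\mathbf V$ are independent, with $s_{k,n}\sim\mathcal N_{\mathbb C}(0,\gamma_k)$ and $v_{m,n}\sim\mathcal N_{\mathbb C}(0,1)$. Moreover $0<\gamma/2\le\gamma_k\le\gamma\le1$, $K\le M$ and $N\le4^M$. The numbers $K$ and $\gamma$ are known.*

The correlation matrix is

$$\mathbf R=\mathbf I+\mathbf{DTD}^*,\qquad \mathbf T=(t_{i-j}),\qquad t_m=\frac1M\sum_k\gamma_ke^{\mathrm im\theta_k}.\tag{3}$$

We call $\mathbf T$ the scene. The typical size $\tau$ of its off-diagonal entries is given by

$$\tau^2=\frac1{M^2}\sum_k\gamma_k^2,\qquad\text{so that}\qquad\frac14\le M\tau^2N_s\le1.\tag{4}$$

Some scenes cannot calibrate an array. For instance, equal sources at $\theta$ and $\theta+\pi$ leave the even and odd sensors independent. The next assumption excludes such periodicities.

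**Assumption 2** (Regular scene). *We have $\|\mathbf T\|_2\le L^2\gamma$, $\max_{0<|m|<M}|t_m|\le L\tau$, and*

$$\sup_\nu|g(\nu)|\le\frac{M\tau^2}{L^3},\qquad\text{where}\quad g(\nu)=\sum_{0<|m|<M}(|t_m|^2-\tau^2)e^{\mathrm im\nu}.\tag{5}$$

No minimal spacing between the DoA is imposed. The following lemma is proved in Appendix A.

**Lemma 1.** *Under Assumption 1, if $K\ge L^{13}$ and the DoA are independent and uniform on $(-\pi,\pi]$, then Assumption 2 holds with probability at least $1-C/L$.*

Let $\mathbf Q_h$ be the matrix of size $M-h$ with entries $|t_{i-j}|^2\mathbb 1_{i\ne j}$. A Dirichlet kernel of length at most $2M$ has integral norm $O(L)$. Hence (5) bounds every sum of consecutive coefficients of $g$ by $CM\tau^2/L^2$. For $0\le h\le M/2$, we obtain

$$\|\mathbf Q_h-\tau^2\mathbf{11}^T\|_2\le\frac{2M\tau^2}{L^3},\qquad\frac{M\tau^2}3\le\sum_j[\mathbf Q_h]_{ij}\le\frac{3M\tau^2}2.\tag{6}$$

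The law of $\mathbf Y$ is unchanged if $d_m$ is multiplied by $e^{\mathrm i(\alpha+m\omega)}$ and $\mathbf T$ is replaced by the scene $\mathbf T_\omega$ with DoA $\theta_k-\omega$. We call such pairs equivalent, and note that equivalence preserves Assumption 2. The calibration error is

$$\operatorname{dist}(\hat{\mathbf d},\mathbf d)=\min_{\alpha,\omega}\max_m|\hat d_m-e^{\mathrm i(\alpha+m\omega)}d_m|.$$

For four distinct sensors $u,u+h,v,v+h$, the *calibration invariant*

$$x=d_u\,\bar d_{u+h}\,\bar d_v\,d_{v+h}\tag{7}$$

is the same for equivalent pairs. Any $\hat{\mathbf d}$ with unimodular entries estimates $x$ to within $4\operatorname{dist}(\hat{\mathbf d},\mathbf d)$.

## III. THE SELF-CALIBRATED RECTIFIED SCM

The snapshots are divided into batches of size $n=\lfloor N/(6L)\rfloor$. In each step below, $\hat{\mathbf R},\hat{\mathbf R}',\hat{\mathbf R}''$ denote the SCMs of batches not used before.

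### A. From shifted products to phases

For Hermitian matrices $\mathbf X,\mathbf X'$, define the Hermitian matrix

$$[\mathbf Z_h(\mathbf X,\mathbf X')]_{ij}=X_{i+h,j+h}\,\overline{X'_{ij}}\;\mathbb 1_{i\ne j},\qquad0\le i,j<M-h.$$

This product cancels the unknown arguments of the $t_m$. Indeed, with $f_h(i)=d_{i+h}\bar d_i$,

$$\mathbf Z_h(\mathbf R,\mathbf R)=\operatorname{diag}(\mathbf f_h)\,\mathbf Q_h\operatorname{diag}(\mathbf f_h)^*.\tag{8}$$

Let $H$ be the largest power of two not exceeding $M/2$, and let $\mathcal H=\{1,2,4,\dots,H\}$. Given Hermitian estimates $(\hat{\mathbf Z}_h)_{h\in\mathcal H}$ of (8), the *unwrapping procedure* is as follows.

1. Let $\hat{\mathbf f}_h$ be the sgn of a leading eigenvector of $\hat{\mathbf Z}_h$.
2. For $h=1,2,4,\dots,H/2$ in turn, multiply $\hat{\mathbf f}_{2h}$ by the unimodular scalar that brings it closest, in Euclidean norm, to $(\hat f_h(i+h)\hat f_h(i))_i$.
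3. Write each $0<m<M$ as a sum $h_1+\dots+h_r$ of $r\le\log_2M+2$ elements of $\mathcal H$. Form the Hermitian matrix $\mathbf F$ with unit diagonal and
$$F_{i+m,i}=\prod_{s=1}^r\hat f_{h_s}(i+h_1+\dots+h_{s-1}).$$
Return the sgn of a leading eigenvector of $\mathbf F$.

For a Hermitian estimate $\mathbf X$ of $\mathbf R$, let $\mathbf B$ be obtained by projecting each entry of $\mathbf X$ onto the disc of radius $L\gamma\sqrt K/M$. We write $\mathcal U(\mathbf X)$ for the output of the procedure applied to the matrices $\mathbf Z_h(\mathbf B,\mathbf B)$.

### B. Initialization

*Exhaustive start.* Let $\mathcal C$ consist of the matrices of the form (3) whose phases and DoA are multiples of $2\pi/M^3$, whose powers are multiples of $\gamma/M^3$ in $(0,\gamma]$, and whose scene has spectral norm at most $2L^2$. Take $\mathbf X\in\mathcal C$ closest to $\hat{\mathbf R}$ in Frobenius norm, and set $\hat{\mathbf d}=\mathcal U(\mathbf X)$.

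*Spectral start.* If $K\le\sqrt M$, let $\mathbf X-\mathbf I$ be the rank-$K$ truncation of $\hat{\mathbf R}-\mathbf I$ to its eigenvalues of largest modulus, and set $\hat{\mathbf d}=\mathcal U(\mathbf X)$. If $K>\sqrt M$, obtain $\hat{\mathbf d}$ by unwrapping the matrices $\mathbf Z_h(\hat{\mathbf R},\hat{\mathbf R}')$.

### C. Refinement and rectification

With $\hat{\mathbf D}=\operatorname{diag}(\hat{\mathbf d})$, one round consists of three steps.

1. Compute $\hat{\mathbf T}=(\hat t_{i-j})=\pi_{\mathcal T}(\hat{\mathbf D}^*\hat{\mathbf R}\hat{\mathbf D})-\mathbf I$.
2. Set $\check d_i=\operatorname{sgn}\sum_{j\ne i}\hat R'_{ij}\,\hat d_j\,\overline{\hat t_{i-j}}$ and $\check{\mathbf D}=\operatorname{diag}(\check{\mathbf d})$.
3. Let $\mathbf X$ be the orthogonal projection of $\hat{\mathbf R}''$ onto the real vector space
$$\mathcal V=\Big\{\check{\mathbf D}\big(\mathbf P+\mathrm i(\boldsymbol\Phi\hat{\mathbf T}-\hat{\mathbf T}\boldsymbol\Phi)\big)\check{\mathbf D}^*:\ \mathbf P\text{ Hermitian Toeplitz},\ \boldsymbol\Phi\text{ real diagonal}\Big\},$$
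and replace $\hat{\mathbf d}$ by $\mathcal U(\mathbf X)$.

We run $\lceil\log_2M\rceil+1$ rounds. The phase estimate is the vector $\check{\mathbf d}$ of the last round, and the self-calibrated rectified SCM is

$$\tilde{\mathbf R}=\pi_{\mathcal T}(\check{\mathbf D}^*\hat{\mathbf R}\check{\mathbf D}).$$

Fewer than $6L$ batches are used. With the spectral start, the cost is $O(NM^2+M^3L^2)$ operations, an eigendecomposition being counted as $O(M^3)$.

## IV. A STATISTICAL AND COMPUTATIONAL ANALYSIS

### A. The optimal sample size

Our first result, proved in Appendix B, shows that the two starts lead to the same error bound and differ in the sample size they require.

**Theorem 1.** *There are absolute constants $C_1$ and $C_2\ge2C_1+2$ with the following property. Let Assumptions 1 and 2 hold, let $\mathbf d$ be arbitrary, and suppose that either*

1. *$N\ge L^{C_2}N_s$ and the exhaustive start is used, or*
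2. *$N\ge L^{C_2}N_c$ and the spectral start is used.*

*Then, with probability at least $1-C/L$,*

$$\operatorname{dist}(\check{\mathbf d},\mathbf d)\le L^{C_1}\sqrt{N_s/N},\tag{9}$$

*and, for a shift $\omega$ attaining this distance,*

$$\|\tilde{\mathbf R}-\mathbf I-\mathbf T_\omega\|_2\le\gamma L^{C_1}\sqrt{N_s/N}.\tag{10}$$

Apart from logarithms, neither the sample size $N_s$ nor the rate (9) can be improved. This is the content of the next theorem, proved in Appendix C.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold even if the scene is known.*

1. *If the phases are independent and uniform, every estimator $\hat x$ of (7) satisfies*
$$\mathbb E|\hat x-x|^2\ge\frac1{1+3N/N_s}.$$
2. *Every estimator $\hat{\mathbf d}$ with unimodular entries satisfies*
$$\sup_{\mathbf d}\ \mathbb P\Big(\operatorname{dist}(\hat{\mathbf d},\mathbf d)\ge\tfrac1{20}\min\big(1,\sqrt{N_s/N}\big)\Big)\ge\frac14.$$

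### B. Consistency of R-MUSIC

Let $\tilde{\boldsymbol\Pi}$ be the spectral projector of $\tilde{\mathbf R}$ for the eigenvalues not exceeding $1+\gamma/4$. As in [1], we analyze the DoA estimates by localizing them in intervals around the true values. With $\omega$ as in Theorem 1, let

$$\tilde\theta_k\in\operatorname*{argmin}_{|\theta-(\theta_k-\omega)|\le\pi/M}\|\tilde{\boldsymbol\Pi}\mathbf a(\theta)\|_2^2.$$

The following consequence of (10) is proved in Appendix D.

**Corollary 1.** *Let Assumption 1 hold, with independent uniform DoA and $L^{13}\le K\le M/L^3$. In either case of Theorem 1,*

$$\frac1K\sum_{k=1}^KM\,|\tilde\theta_k-(\theta_k-\omega)|\xrightarrow[M\to\infty]{}0\quad\text{in probability}.$$

### C. A low-degree barrier

We now examine whether the factor $N_c/N_s$ can be avoided.

**Assumption 3** (Uniform prior). *All powers equal $\gamma$. The sensor phases and the DoA are independent and uniform, and independent of $\mathbf S,\mathbf V$.*

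One might hope to learn about the scene without calibrating the array. We therefore also consider, for $0<\ell<M$, the scene invariant

$$x'=\frac{|t_\ell|^2}{\tau^2}-1=\frac1K\sum_{k\ne l}e^{\mathrm i\ell(\theta_k-\theta_l)}.\tag{11}$$

Both $x$ and $x'$ are centered, with $\mathbb E|x|^2=1$ and $\mathbb E|x'|^2=1-1/K$.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $w$ be $x$ or $x'$. Every complex polynomial $f$ of degree at most $p$ in the real and imaginary parts of $\mathbf Y$ satisfies*

$$\mathbb E|f(\mathbf Y)-w|^2\ge\mathbb E|w|^2-\Big(\frac{Cp^5N}{N_c}\Big)^2.\tag{12}$$

*Conversely, if $K\ge\sqrt M$, $\ell\le M/2$ and $N\ge N_c$, some polynomial of degree four estimates $x'$ with mean square error at most $CN_c/N$.*

The proof is given in Appendix E. Together with Lemma 1 and Theorem 1, it gives a separation within a single model. If $K\ge L^{13}$ and $L^{C_2}N_s\le N=o(N_c/p^5)$, the exhaustive procedure estimates $x$ with vanishing mean square error. In the same range, no polynomial of degree $p$ asymptotically improves on the estimate zero. When $K\ge M^\epsilon$, the degree may be a small power of $M$.

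**Remark 1.** Polynomials of polylogarithmic degree are a standard proxy for spectral and message-passing algorithms [12]. Theorem 3 is unconditional as a statement about polynomials. For general polynomial-time algorithms, it is evidence of hardness and not a proof.

### D. Some comments on the proportional regime

Let $M/N$ tend to a positive constant, as in [1]. Up to logarithms, the relevant SNR levels are as follows.

| Level of $\gamma$ | General $K$ | $K=M^{3/4}$ |
|---|---|---|
| Necessary and sufficient for calibration | $K^{-1/2}$ | $M^{-3/8}$ |
| Spectral start and low-degree barrier | $\min(1,M^{1/4}K^{-1/2})$ | $M^{-1/8}$ |
| Separation level $\sqrt{M/N}$ | $1$ | $1$ |

Thus the low-SNR advantage of rectification can be recovered in polynomial time, with no prior knowledge of the phases, when $K$ sufficiently exceeds $\sqrt M$. For $K\le\sqrt M$, the low-degree barrier lies at the order of the separation level.

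## V. CONCLUSION

For regular scenes of weak sources with comparable powers, we have determined the sample size and the error rate of phase self-calibration, up to logarithmic factors. We have also given a polynomial-time procedure whose sample size matches a low-degree lower bound to the same precision. Unknown amplitudes, strong sources and correlated sources are not covered. The statistical lower bound concerns the calibration, and we have not proved an analogous bound for the DoA alone.

## APPENDIX A: PROOF OF LEMMA 1

The matrix $\mathbf T$ is a sum of independent positive semidefinite matrices of norm at most $\gamma$, and $\mathbb E\mathbf T\preceq\gamma\mathbf I$. The matrix Chernoff bound [16] gives $\mathbb P(\|\mathbf T\|_2>L^2\gamma)\le M(e/L^2)^{L^2}$. Hoeffding's inequality gives $\mathbb P(|t_m|>L\tau)\le4e^{-L^2/4}$ for $m\ne0$. It remains to prove (5).

Let $\mathcal D(\nu)=\sum_{0<|m|<M}e^{\mathrm im\nu}$. At a uniform argument, this real function is centered, with second moment at most $2M$ and fourth moment at most $8M^3$. We have

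$$g(\nu)=\frac{\gamma^2}{M^2}\sum_{k\ne l}\frac{\gamma_k\gamma_l}{\gamma^2}\,\mathcal D(\nu+\theta_k-\theta_l).$$

For fixed $l$, let $\xi_l$ be the part of this sum with $k<l$, without the prefactor. The $\xi_l$ are martingale differences. Given $\theta_l$, the terms of $\xi_l$ are independent and centered, so

$$\mathbb E\xi_l^4\le12K^2M^2+8KM^3\le20KM^3.$$

Burkholder's inequality yields $\mathbb E(\sum_l\xi_l)^4\le CK^3M^3$. The terms with $k>l$ are treated in the same way, and thus $\mathbb Eg(\nu)^4\le C\tau^8M^3/K$.

Since $g^2$ has fewer than $4M$ Fourier coefficients, $\sup g^4\le4M\int g^4\,\frac{\mathrm d\nu}{2\pi}$. Hence $\mathbb E\sup g^4\le C(M\tau^2)^4/K$, and (5) fails with probability at most $CL^{12}/K$. ∎

## APPENDIX B: PROOF OF THEOREM 1

### A. Preliminary results

**Lemma 2.** *Let $\hat{\mathbf R}$ be the SCM of $n$ snapshots, let $\mathbf E=\hat{\mathbf R}-\mathbf R$, and let $\mathbf W$ be deterministic.*

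1. *For $s\ge1$, with probability at least $1-4e^{-s}$,*
$$|\operatorname{Tr}(\mathbf{WE})|\le C\|\mathbf R\|_2\big(\|\mathbf W\|_F\sqrt{s/n}+\|\mathbf W\|_2\,s/n\big).$$
2. *With probability at least $1-2e^{-M}$, $\|\mathbf E\|_2\le C\|\mathbf R\|_2(\sqrt{M/n}+M/n)$.*
3. *If $\mathbf W$ is Hermitian and its columns have norm at most $\beta$, then*
$$\mathbb E\|\mathbf W\odot\mathbf E\|_2\le CL^3\|\mathbf R\|_2\big(\beta/\sqrt n+\|\mathbf W\|_2/n\big).$$

The first two items are Bernstein's inequality and the standard Gaussian covariance bound [17]. The third is [18, Th. 2.1], stated there for real data and symmetric masks. To obtain the complex case, split the data and the mask into real and imaginary parts. Each resulting term is a masked cross-covariance of two real Gaussian vectors, and the real result applies to their concatenation with the symmetric dilation of the mask.

We also use the Davis–Kahan theorem in the following form [19]. If the largest eigenvalue of a Hermitian matrix is separated from the others by $\lambda$, a Hermitian perturbation $\boldsymbol\Delta$ moves the leading eigenvector by at most $C\|\boldsymbol\Delta\|_2/\lambda$, up to a phase. Finally, for $z'\ne0$,

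$$|\operatorname{sgn}z-\operatorname{sgn}z'|\le2|z-z'|/|z'|.\tag{13}$$

Let $\operatorname{dist}_2$ be defined like $\operatorname{dist}$, with the root mean square over $m$ in place of the maximum.

**Lemma 3.** *If $\|\hat{\mathbf Z}_h-\mathbf Z_h(\mathbf R,\mathbf R)\|_2\le\delta M\tau^2$ for all $h\in\mathcal H$, the unwrapping procedure returns $\hat{\mathbf d}$ with $\operatorname{dist}_2(\hat{\mathbf d},\mathbf d)\le CL\delta$. Moreover, for Hermitian $\mathbf X$,*

$$\operatorname{dist}_2(\mathcal U(\mathbf X),\mathbf d)\le CL^2\,\frac{\|\mathbf X-\mathbf R\|_F}{M\tau}.\tag{14}$$

*Proof.* By (6), the largest eigenvalue $\lambda$ of $\mathbf Q_h$ lies in $(0,2M\tau^2]$ and is separated from the others by at least $M\tau^2/4$. Its real unit eigenvector $\mathbf q$ can be chosen within $C/L^3$ of $\mathbf 1/\sqrt{M-h}$. Each row of $\mathbf Q_h$ has norm at most $\sqrt ML^2\tau^2$, so (6) gives

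$$\lambda q_i=[\mathbf Q_h\mathbf q]_i\ge\sqrt M\tau^2\big(\tfrac13-C/L\big).$$

Thus $q_i\ge1/(8\sqrt M)$ for all $i$. By (8), Davis–Kahan and (13), there are real numbers $\psi_h$ with

$$\|\hat{\mathbf f}_h-e^{\mathrm i\psi_h}\mathbf f_h\|_2\le C\delta\sqrt M.\tag{15}$$

This remains true after the rotations of Step 2, and we now let $\psi_h$ refer to the rotated vectors. Since $f_{2h}(i)=f_h(i+h)f_h(i)$, the target vector in Step 2 is within $C\delta\sqrt M$ of $e^{2\mathrm i\psi_h}\mathbf f_{2h}$. Optimality of the rotation and (15) then give $|e^{\mathrm i\psi_{2h}}-e^{2\mathrm i\psi_h}|\le C\delta$.

Choose representatives modulo $2\pi$ successively so that $|\psi_{2h}-2\psi_h|\le C\delta$, and put $\omega=\psi_H/H$. Then

$$|\psi_h-h\omega|\le h\sum_{h'\in\mathcal H,\ h\le h'<H}\frac{|2\psi_{h'}-\psi_{2h'}|}{2h'}\le C\delta.$$

After replacing $d_m$ by $e^{\mathrm im\omega}d_m$, we may therefore take every $\psi_h=0$ in (15).

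The products in Step 3 have unimodular factors, and their exact counterparts telescope to $d_{i+m}\bar d_i$. For fixed $m$, the argument of each factor is an injective function of $i$. Each diagonal of $\mathbf F-\mathbf{dd}^*$ thus has norm at most $CL\delta\sqrt M$, so $\|\mathbf F-\mathbf{dd}^*\|_F\le CL\delta M$. Davis–Kahan and (13) prove the first assertion.

For (14), the clipping radius lies in $[L\tau,2L\tau]$. Clipping therefore increases no off-diagonal error, and

$$\|\mathbf Z_h(\mathbf B,\mathbf B)-\mathbf Z_h(\mathbf R,\mathbf R)\|_F\le4L\tau\|\mathbf X-\mathbf R\|_F.\qquad∎$$

**Lemma 4.** *Let $\boldsymbol\Lambda(\nu)$ have entries $e^{\mathrm i(j-i)\nu}/(M-|i-j|)$. Its trace norm is at most $L+4$, and for every $\mathbf X$,*

$$\|\pi_{\mathcal T}(\mathbf X)\|_2\le\sup_\nu|\operatorname{Tr}(\mathbf X\boldsymbol\Lambda(\nu))|\le(L+4)\|\mathbf X\|_2.$$

*Proof.* The first inequality bounds a Toeplitz matrix by its symbol [1, Lemma 1]. The second follows from the trace norm bound, for which we may take $\nu=0$ by unitary equivalence. We have

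$$\frac1{M-|i-j|}=\int_0^1\big(s^is^{M-1-j}+s^{M-1-i}s^j-s^{M-1}s^{|i-j|}\big)\,\mathrm ds.$$

The first two matrices in the integrand have rank one and trace norm $\sum_{i<M}s^{2i}$. The third is positive semidefinite with trace $Ms^{M-1}$. Integration gives the bound $1+2\sum_{i<M}(2i+1)^{-1}\le L+4$. ∎

### B. The proof

Put $\varepsilon=\sqrt{N_s/n}$. For $C_2$ large, $\varepsilon\le1$ and $n\ge L$. Since $\|\mathbf R\|_2\le1+L^2$, Lemma 2 and (4) give, outside an event of probability $4M^{-10}$,

$$|\operatorname{Tr}(\mathbf{WE})|\lesssim\|\mathbf W\|_F/\sqrt n\le2\varepsilon\tau\sqrt M\,\|\mathbf W\|_F.\tag{16}$$

We apply (16) $O(M^2)$ times, always conditionally on the earlier batches.

**Exhaustive start.** Rounding the true parameters gives $\mathbf R_0\in\mathcal C$ with $\|\mathbf R_0-\mathbf R\|_F\le C\gamma/M$. Also $|\mathcal C|\le M^{9M}$, and differences of elements of $\mathcal C$ have spectral norm at most $4L^2$. Lemma 2 with $s=10ML$ shows that, with probability at least $1-4M^{-M}$,

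$$|\operatorname{Tr}((\mathbf X-\mathbf R_0)\mathbf E)|\lesssim\|\mathbf X-\mathbf R_0\|_F\sqrt{M/n}+M/n\qquad\text{for all }\mathbf X\in\mathcal C.$$

The minimizer satisfies $\|\mathbf X-\mathbf R\|_F^2\le\|\mathbf R_0-\mathbf R\|_F^2+2\operatorname{Tr}((\mathbf X-\mathbf R_0)\mathbf E)$. Hence $\|\mathbf X-\mathbf R\|_F\lesssim\gamma/M+\sqrt{M/n}$. By (14), the initial error $\delta_0=\operatorname{dist}_2(\hat{\mathbf d},\mathbf d)$ obeys $\delta_0\lesssim M^{-1}+\varepsilon$.

**Spectral start, $K\le\sqrt M$.** Here $n\ge N_c=M/\gamma^2\ge M$. The matrix $\mathbf X-\mathbf R$ has rank at most $2K$ and spectral norm at most $2\|\mathbf E\|_2$. Thus $\|\mathbf X-\mathbf R\|_F\lesssim\sqrt{KM/n}$, and (14) gives $\delta_0\lesssim\sqrt{N_c/n}$.

**Spectral start, $K>\sqrt M$.** Here $n\ge N_c=\sqrt MN_s\ge\sqrt M$. Write

$$\mathbf Z_h(\hat{\mathbf R},\hat{\mathbf R}')-\mathbf Z_h(\mathbf R,\mathbf R)=\mathbf Z_h(\mathbf E,\hat{\mathbf R}')+\mathbf Z_h(\mathbf R,\mathbf E').$$

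Up to conjugation, each term is a principal block of an error matrix multiplied entrywise by an independent Hermitian mask with zero diagonal. By (16), the entries of both masks are $\lesssim\tau+n^{-1/2}$. By the second item of Lemma 2, their spectral norms are $\lesssim1+M/n\lesssim\sqrt M$.

The third item and Markov's inequality now show that, outside an event of probability $CL^{-2}$, the sum has spectral norm

$$\lesssim\tau\sqrt{\frac Mn}+\frac{\sqrt M}n\lesssim M\tau^2\Big(\varepsilon+\frac{N_c}n\Big).$$

A union bound over $\mathcal H$ and Lemma 3 give $\delta_0\lesssim\sqrt{N_c/n}$ with probability at least $1-C/L$.

**One round.** Let $\delta=\operatorname{dist}_2(\hat{\mathbf d},\mathbf d)\le2$ and $\eta=\delta+\varepsilon$. Pass to an equivalent pair $(\mathbf d,\mathbf T)$ for which $z_i=\overline{\hat d_i}\,d_i$ satisfies $\|\mathbf z-\mathbf 1\|_2=\delta\sqrt M$.

For $m\ne0$, the conditional mean of $\hat t_m$ is $t_m$ times the average of $z_i\bar z_j$ over $i-j=m$. By Cauchy–Schwarz, this average is within $2\delta\sqrt{M/(M-|m|)}$ of one. The fluctuation of $\hat t_m$ is covered by (16) with $\|\mathbf W\|_F=(M-|m|)^{-1/2}$. Therefore

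$$|\hat t_m-t_m|\lesssim\eta\tau\sqrt{\frac M{M-|m|}},\qquad\sum_{0<|m|<M}|\hat t_m-t_m|^2\lesssim\eta^2M\tau^2.\tag{17}$$

The sum defining $\check d_i$ has conditional mean $d_i\sum_{j\ne i}t_{i-j}\overline{\hat t_{i-j}}\,\bar z_j$. By (17), the bound $|t_m|\le L\tau$ and Cauchy–Schwarz, this differs from $d_i\sum_{j\ne i}|t_{i-j}|^2$ by $\lesssim\eta M\tau^2$. The fluctuation is $\lesssim\varepsilon M\tau^2$, by (16) with $\|\mathbf W\|_F\lesssim\tau\sqrt M$. Using (6) and (13), we obtain

$$\max_i|\check d_i-d_i|\lesssim\eta.\tag{18}$$

Write $d_i=\check d_ie^{\mathrm i\phi_i}$ with $|\phi_i|\lesssim\eta$. In the definition of $\mathcal V$, choose $\mathbf P=\mathbf I+\mathbf T$ and $\boldsymbol\Phi=\operatorname{diag}(\phi_i)$. The resulting matrix has the same diagonal as $\mathbf R$, and its $(i,j)$ entry differs from $R_{ij}$ by at most

$$\tfrac12|t_{i-j}|(\phi_i-\phi_j)^2+|\hat t_{i-j}-t_{i-j}|\,|\phi_i-\phi_j|.$$

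By (17), the Frobenius distance from $\mathbf R$ to $\mathcal V$ is therefore $\lesssim\eta^2M\tau$. Since $\dim\mathcal V\le3M$, applying (16) to an orthonormal basis shows that the projection of $\mathbf E''$ has Frobenius norm $\lesssim\varepsilon M\tau$. By (14), the error $\delta'$ after the round satisfies

$$\delta'\le A(\delta^2+\varepsilon),\qquad A=L^{C_0},\tag{19}$$

where $C_0$ is an absolute constant that does not depend on the round.

**Iteration.** Choose $C_2$ so large that $2A\delta_0\le1/2$ and $4A^2\varepsilon\le1$. Inequality (19) implies $2A\delta'\le\max((2A\delta)^2,4A^2\varepsilon)$. After $r$ rounds, we thus have

$$2A\delta_r\le\max(2^{-2^r},4A^2\varepsilon).$$

Since $\varepsilon\ge N^{-1/2}\ge2^{-M}$, the last round starts with $\delta\le2A\varepsilon$. Now (18) and $\varepsilon\lesssim\sqrt{N_s/N}$ prove (9).

**Rectification.** Pass to the equivalent pair attaining the distance in (9), and let $\mathbf G=\check{\mathbf D}^*\mathbf D$. Then

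$$\tilde{\mathbf R}-\mathbf I-\mathbf T=\pi_{\mathcal T}(\mathbf{GTG}^*-\mathbf T)+\pi_{\mathcal T}(\check{\mathbf D}^*\mathbf E\check{\mathbf D}).$$

By Lemma 4, the first term has norm $\lesssim\|\mathbf G-\mathbf I\|_2\|\mathbf T\|_2\lesssim\varepsilon\gamma$.

The second is bounded by the supremum of a trigonometric polynomial of degree less than $M$. By Bernstein's derivative inequality, this supremum is at most twice the maximum over $8M$ equispaced points. At each point, (16) and $\|\boldsymbol\Lambda(\nu)\|_F\le L+4$ give a bound $\lesssim n^{-1/2}$. Finally $n^{-1/2}\le\varepsilon\gamma$, because $N_s\ge\gamma^{-2}$. This proves (10). The constant $C_1$ does not depend on $C_2$, so we may enlarge $C_2$ to ensure $C_2\ge2C_1+2$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Fix all phases except $d_u=e^{\mathrm i\phi}$, and let $S$ be the score with respect to $\phi$. Since $\mathbf R\succeq\mathbf I$, (4) and (6) give, for every $\phi$,

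$$\mathbb E_\phi S^2=N\operatorname{Tr}\big((\mathbf R^{-1}\partial_\phi\mathbf R)^2\big)\le2N\sum_{j\ne u}|t_{u-j}|^2\le J,\qquad J=\frac{3N}{N_s}.$$

For the first assertion, let $\phi$ be uniform and reveal the other phases. It suffices to consider the posterior mean $\hat x$. Put $q=\mathbb E[\hat x\bar x]=\mathbb E|\hat x|^2$, so that its mean square error is $1-q$.

Integration by parts on the circle gives $\mathbb E[\hat x\bar xS]=\mathrm iq$. Moreover $\mathbb ES=0$ and $\mathbb E|\hat x\bar x-q|^2=q-q^2$. Cauchy–Schwarz yields $q^2\le(q-q^2)J$, and hence $1-q\ge1/(1+J)$.

For the second assertion, compare $\phi=0$ with $\phi=\delta=\frac12\min(1,\sqrt{N_s/N})$. The total variation distance between the two laws is at most

$$\tfrac12\int_0^\delta\mathbb E_\phi|S|\,\mathrm d\phi\le\tfrac12\delta\sqrt J<\tfrac12.$$

The two values of $x$ differ by more than $0.9\delta$. The two events $\{\operatorname{dist}(\hat{\mathbf d},\mathbf d)<\delta/10\}$ are therefore disjoint, and one of them has probability at most $3/4$ under its own law. ∎

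## APPENDIX D: PROOF OF COROLLARY 1

Define

$$\iota_k=\sup_{|\theta-\theta_k|\le\pi/M}\ \sum_{l\ne k}|\mathbf a(\theta)^*\mathbf a(\theta_l)|^2.$$

This quantity is invariant under a common shift. Each summand is at most $C/(1+M^2|\theta_k-\theta_l|^2)$, with distance measured on the circle, so $\mathbb E\iota_k\le CK/M$.

We work on the events of Lemma 1 and Theorem 1, and shift the DoA so that $\omega=0$. Put $\tilde{\mathbf T}=\tilde{\mathbf R}-\mathbf I$, $\mathbf a_k=\mathbf a(\theta_k)$ and $\rho_k=1/L+L\sqrt{\iota_k}$. The matrix $\mathbf T_{-k}=\mathbf T-\gamma_k\mathbf a_k\mathbf a_k^*$ satisfies $0\preceq\mathbf T_{-k}\preceq\mathbf T$, so $\|\mathbf T_{-k}\mathbf a\|_2^2\le\|\mathbf T\|_2\,\mathbf a^*\mathbf T_{-k}\mathbf a$. For $|\theta-\theta_k|\le\pi/M$, (10) therefore gives

$$\|(\tilde{\mathbf T}-\gamma_k\mathbf a_k\mathbf a_k^*)\mathbf a(\theta)\|_2\le\rho_k\gamma.$$

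Let $\mathbf b(\theta)=(\mathbf I-\mathbf a_k\mathbf a_k^*)\mathbf a(\theta)$. It follows that $\|(\tilde{\mathbf T}-\gamma_k\mathbf I)\mathbf a_k\|_2\le\rho_k\gamma$ and $\|\tilde{\mathbf T}\mathbf b(\theta)\|_2\le2\rho_k\gamma$. Since $\gamma_k\ge\gamma/2$, the spectral theorem yields

$$\|\tilde{\boldsymbol\Pi}\mathbf a_k\|_2\le4\rho_k,\qquad\|(\mathbf I-\tilde{\boldsymbol\Pi})\mathbf b(\theta)\|_2\le8\rho_k.$$

Thus $\|\tilde{\boldsymbol\Pi}\mathbf a(\theta)\|_2\ge\|\mathbf b(\theta)\|_2-12\rho_k$, and the minimizer satisfies $\|\mathbf b(\tilde\theta_k)\|_2\le16\rho_k$. On the interval considered,

$$\|\mathbf b(\theta)\|_2^2=M^{-2}\sum_{i,j}\big(1-\cos((i-j)(\theta-\theta_k))\big)\ge cM^2(\theta-\theta_k)^2.$$

Hence $M|\tilde\theta_k-\theta_k|\le C\rho_k$. Since $\mathbb E\rho_k\le C/\sqrt L$, Markov's inequality concludes the proof. ∎

## APPENDIX E: PROOF OF THEOREM 3

### A. Preliminary results

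We write $\kappa$ for the joint cumulant, extended multilinearly to complex variables. We use the following result [12, Th. 2.2]. Suppose that a real vector $\mathbf X$ is observed in independent additive standard Gaussian noise, that $w$ is real, and that all moments are finite. Then every polynomial estimator of $w$ of degree at most $p$ has mean square error at least

$$\mathbb Ew^2-\sum_{r=0}^p\frac1{r!}\sum_{\alpha_1,\dots,\alpha_r}\kappa(w,X_{\alpha_1},\dots,X_{\alpha_r})^2.\tag{20}$$

**Lemma 5.** *Let $\boldsymbol\Sigma=\mathbf{DTD}^*$ and*

$$U_m=\sum_{\mathbf i,\mathbf j\in\{0,\dots,M-1\}^m}|\kappa(w,\Sigma_{i_1j_1},\dots,\Sigma_{i_mj_m})|^2.$$

*In the setting of Theorem 3, $\mathbb E|f(\mathbf Y)-w|^2\ge\mathbb E|w|^2-\sum_{1\le m\le p/2}N^mU_m$.*

*Proof.* Let $\mathbf X=\mathbf{DAS}$. Apply (20) to $\operatorname{Re}w$ and $\operatorname{Im}w$, with signal $\sqrt2(\operatorname{Re}\mathbf X,\operatorname{Im}\mathbf X)$, and add the results. The change of coordinates to $(\mathbf X,\bar{\mathbf X})$ is unitary, so it preserves the sums of squared moduli of the cumulants. The term $r=0$ vanishes because $w$ is centered.

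Given the phases and DoA, $w$ is constant and $\mathbf X$ is centered circular Gaussian. By the law of total cumulance [20], only cumulants with equally many entries of $\mathbf X$ and $\bar{\mathbf X}$ can be nonzero, and

$$\kappa\big(w,(X_{i_rn_r})_{r\le m},(\bar X_{j_rn'_r})_{r\le m}\big)=\sum_{\sigma\in\mathfrak S_m}\mathbb 1\{n_r=n'_{\sigma(r)}\ \forall r\}\ \kappa\big(w,(\Sigma_{i_rj_{\sigma(r)}})_{r\le m}\big).$$

As an array in all its indices, each term on the right has squared norm $N^mU_m$. There are $\binom{2m}m$ ways to place the conjugated entries. By the triangle inequality, order $2m$ contributes at most $\frac1{(2m)!}\binom{2m}m(m!)^2N^mU_m=N^mU_m$. ∎

**Lemma 6.** *Consider finitely many vertices, each with equally many outgoing and incoming half-edges. Suppose that the half-edges are labelled, and that each label occurs on equally many outgoing and incoming half-edges. Suppose also that the vertices cannot be split into two nonempty groups with no label in common. Then outgoing half-edges can be matched to incoming ones of the same label so as to form a connected graph without bridges.*

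*Proof.* For any such matching, in-degrees equal out-degrees. Every edge therefore lies on a cycle, and there are no bridges. Choose a matching with the fewest components. If there are several, two of them contain edges $a\to b$ and $a'\to b'$ with the same label. Removing these edges disconnects neither component. Replacing them by $a\to b'$ and $a'\to b$ merges the two components, a contradiction. ∎

### B. The proof

**Expansion in characters.** Put $s=0$ if $w=x$, and $s=1$ if $w=x'$. Expand each $\Sigma_{i_rj_r}$ using (3), and expand $x'$ using (11). The cumulant in $U_m$ becomes $K^{-s}(\gamma/M)^m$ times a sum, over source labels, of terms

$$\kappa(\chi,\xi_1,\dots,\xi_m),\qquad\xi_r=d_{i_r}\bar d_{j_r}e^{\mathrm i(i_r-j_r)\theta_{k_r}}.\tag{21}$$

Here $\chi=x$ if $s=0$, and $\chi=e^{\mathrm i\ell(\theta_k-\theta_l)}$ with $k\ne l$ if $s=1$. All these variables are characters of a torus carrying its uniform measure.

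By the moment–cumulant formula, (21) has modulus at most the number of cyclically ordered partitions of $m+1$ points, which is at most $(m+1)^m$. It vanishes unless the following conditions hold.

- (a) The product $\chi\xi_1\cdots\xi_m$ is identically one. Otherwise a translation of the torus would multiply the cumulant by a factor different from one.
- (b) No $\xi_r$ is constant, that is, $i_r\ne j_r$ for all $r$.
- (c) The $m+1$ variables do not split into two nonempty independent families.

Partition $\{1,\dots,m\}$ according to the value of $k_r$, and let $b$ be the number of blocks. Call $\sum_{r\in B}(i_r-j_r)$ the lag of a block $B$.

If $s=0$, condition (a) forces every block to have lag zero. If $s=1$, both $k$ and $l$ must occur among the $k_r$. We mark their blocks, which have lags $-\ell$ and $\ell$, while all other blocks have lag zero. By (b), an unmarked block has at least two elements. In both cases,

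$$m\ge2,\qquad0\le b-s\le m/2.\tag{22}$$

There are at most $m^{m+2}$ partitions $\pi$, counting the marks, and each arises from at most $K^b$ choices of source labels. By exchangeability, (21) depends on these labels only through $\pi$. Let $\Omega_\pi$ be the set of $(\mathbf i,\mathbf j)$ for which it is nonzero.

**Counting flows.** We claim that

$$|\Omega_\pi|\le(m+2)!\,M^{m-b+s}.\tag{23}$$

Fix $(\mathbf i,\mathbf j)\in\Omega_\pi$ and regard each block as a vertex. For each $r$ in the block, attach an outgoing half-edge labelled $i_r$ and an incoming half-edge labelled $j_r$. If $s=0$, add a root vertex with outgoing labels $u,v+h$ and incoming labels $u+h,v$. By (a), every label occurs equally often in the two directions.

Suppose that the vertices split into two nonempty groups with no label in common. If $s=0$, the two groups involve disjoint sets of phases and DoA, contradicting (c). If $s=1$, the labels are balanced within each group, so each group has total lag zero. Both marked blocks are then in the same group, and adding $\chi$ to that group again contradicts (c).

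Lemma 6 thus provides a connected graph without bridges, given by one of at most $(m+2)!$ matchings. Fix the matching. The edge labels form a flow whose divergence at each vertex is prescribed. The labels outside a spanning tree determine those on the tree, as one sees by removing leaves successively.

- If $s=1$, there are $m$ edges and $b$ vertices, leaving $m-b+1$ labels to choose.
- If $s=0$, there are $m+2$ edges and $b+1$ vertices, so $m+2-b$ edges lie outside a spanning tree. The four edges at the root have known labels and are not loops. Since there are no bridges, deleting the root leaves at most two components. We can therefore choose a tree containing at most two of these four edges, which leaves at most $m-b$ labels to choose.

This proves (23).

**Summation.** The triangle inequality over $\pi$, with (22) and (23), gives $U_1=0$ and

$$U_m\le(m+1)^{2m}m^{2m+4}(m+2)!\,\Big(\frac{\gamma^2}M\Big)^m\max_{0\le j\le m/2}\Big(\frac{K^2}M\Big)^j\le\Big(\frac{Cm^5}{N_c}\Big)^m,$$

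because $1/N_c=(\gamma^2/M)\max(1,K/\sqrt M)$. Let $\rho=Cp^5N/N_c$. If $\rho\le1/2$, the sum in Lemma 5 is at most $2\rho^2$. If $\rho>1/2$, the lower bound $\mathbb E|w|^2-(2\rho)^2$ is negative and holds trivially. This proves (12).

**The converse.** Split the sample into two batches of size $n=\lfloor N/2\rfloor$. Let $\mathbf r,\mathbf r'$ be the $\ell$-th subdiagonals of their SCMs, and set

$$f(\mathbf Y)=\frac{\mathbf r^*\mathbf r'}{(M-\ell)\tau^2}-1.$$

Given the phases and DoA, $\mathbf r$ and $\mathbf r'$ are independent, and their common mean has squared norm $(M-\ell)|t_\ell|^2$. Hence $f$ has conditional mean $x'$.

By Wick's formula, the entries of their covariance matrix have moduli $|R_{ij}|^2/n$. Its norm is therefore at most $\beta/n$, where $\beta=4+\sum_{0<|m|<M}|t_m|^2$. The conditional variance of $\mathbf r^*\mathbf r'$ is at most

$$2M|t_\ell|^2\beta/n+M\beta^2/n^2.$$

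Finally, $\mathbb E|t_m|^4\le2\tau^4$ for $m\neq0$ and $M\tau^2=1/N_s\le1$, so $\mathbb E\beta^2\le C$. It follows that

$$\mathbb E|f(\mathbf Y)-x'|^2\le C\Big(\frac{N_s}N+\frac{MN_s^2}{N^2}\Big)\le\frac{CN_c}N.\qquad∎$$

## REFERENCES

[1] P. Vallet and P. Loubaton, "On the performance of MUSIC with Toeplitz rectification in the context of large arrays," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[2] P. Vallet, X. Mestre, and P. Loubaton, "Performance analysis of an improved MUSIC DoA estimator," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[3] A. Paulraj and T. Kailath, "Direction of arrival estimation by eigenstructure methods with unknown sensor gain and phase," in *Proc. IEEE ICASSP*, 1985.

[4] A. Liu, M. Tegmark, S. Morrison, A. Lutomirski, and M. Zaldarriaga, "Precision calibration of radio interferometers using redundant baselines," *Mon. Not. R. Astron. Soc.*, vol. 408, 2010.

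[5] A. Weiss and A. Yeredor, "Asymptotically optimal blind calibration of uniform linear sensor arrays for narrowband Gaussian signals," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[6] Y. C. Eldar, W. Liao, and S. Tang, "Sensor calibration for off-the-grid spectral estimation," *Appl. Comput. Harmon. Anal.*, vol. 48, 2020.

[7] Y. Li, K. Lee, and Y. Bresler, "Blind gain and phase calibration via sparse spectral methods," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[8] A. Montanari and E. Richard, "A statistical model for tensor PCA," in *Proc. NIPS*, 2014.

[9] S. B. Hopkins, J. Shi, and D. Steurer, "Tensor principal component analysis via sum-of-squares proofs," in *Proc. COLT*, 2015.

[10] A. Singer, "Angular synchronization by eigenvectors and semidefinite programming," *Appl. Comput. Harmon. Anal.*, vol. 30, 2011.

[11] A. Yu. Kitaev, "Quantum measurements and the Abelian stabilizer problem," arXiv:quant-ph/9511026, 1995.

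[12] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, vol. 50, 2022.

[13] B. Even, C. Giraud, and N. Verzelen, "Computational lower bounds in latent models: clustering, sparse-clustering, biclustering," preprint, 2025.

[14] A. Kireeva, A. S. Bandeira, and D. Kunisky, "Computational lower bounds for multi-frequency group synchronization," arXiv:2406.03424, 2024.

[15] A. Carpentier, S. M. Giancola, C. Giraud, and N. Verzelen, "Low-degree lower bounds via almost orthonormal bases," arXiv:2509.09353, 2025.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] E. Levina and R. Vershynin, "Partial estimation of covariance matrices," *Probab. Theory Related Fields*, vol. 153, 2012.

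[19] Y. Yu, T. Wang, and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, 2015.

[20] D. R. Brillinger, "The calculation of cumulants via conditioning," *Ann. Inst. Statist. Math.*, vol. 21, 1969.
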